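# Exact Rank Constraints under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks of covariance submatrices are a central tool for discovering latent causal structure. Dai et al. (2025) gave a graphical formula for these ranks in linear Gaussian models under linear selection. We show that their formula can fail for two selection conditions, and that with $k$ conditions it can be too small by $k/2$. We then determine the correct ranks in a larger model, which allows non-Gaussian noise and nonlinear selection. Our criterion, block separation, treats all non-Gaussian mechanisms linked through selection as if they were confounded. It bounds the rank for every choice of mechanisms, and the bound is attained generically. For Gaussian models under probit or logistic selection, it gives the rank for almost all parameter values. The proof rests on showing that the covariance entries of a truncated Gaussian vector with a connected correlation graph are algebraically independent functions of the thresholds. As an application, we identify the graph that rank tests recover in a one-factor model.

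## 1. Introduction

Causal discovery often concerns variables that are measured only indirectly, on individuals who were not sampled at random. A study of cognitive abilities, for example, may see only the test scores of applicants who passed several admission thresholds. Conditional independence (CI) methods such as FCI remain valid here (Spirtes et al., 1999), but say little about relations among latent variables. Rank constraints say more (Sullivant et al., 2010), so it matters which of them survive selection.

Dai et al. (2025) took up this question. Their main theorem states that selection affects ranks exactly as conditioning on the selection responses would in a Gaussian model. They assume Gaussian structural noise and observe that their result does not extend beyond it. Later work has studied Hessians of log-densities, either under truncation or with latent variables (Qiu et al., 2026; Li et al., 2026). To our knowledge, the theorem of Dai et al. is still the only general criterion for covariance ranks under selection. Appendix B reviews the literature.

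That theorem, however, is not correct as stated. Restricting a response to an interval makes regressions nonlinear. Two such nonlinearities can be correlated, and their correlation adds a dimension to the covariance.

Our contribution is an exact criterion that accounts for this effect. It improves on the earlier one in three ways.

- It gives the right rank under multiple selections, and it reduces to the earlier formula for a Gaussian model with a single selection.
- It allows any specified subset of the noise terms to be non-Gaussian, and it extends to nonlinear selection.
- It goes beyond ranks: all polynomial equalities satisfied by the selected covariance are those of an explicit conditional Gaussian model.

The upper bound follows from a classical selection identity. The main difficulty is tightness. A set of $d$ thresholds provides only $d$ parameters, yet we must show that it behaves like an unconstrained symmetric $d\times d$ matrix.

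In §2 we recall the known criteria and give a counterexample. In §3 we state the new criterion and its consequences. In §4 we apply it to the one-factor model, and in §5 we discuss limitations. The proofs are in Appendix A.

**Notations on matrices.** $M_{A,B}$ is the submatrix of $M$ with rows $A$ and columns $B$, and $M_A$ consists of the rows $A$. Inequalities between vectors are coordinatewise. "Almost every" refers to Lebesgue measure.

**Notations on graphs.** In a directed acyclic graph (DAG) $\mathcal G$, $\operatorname{pa}(A)$ and $\operatorname{an}(A)$ are the parents and ancestors of a set $A$, with $A\subseteq\operatorname{an}(A)$. We write $\operatorname{an}(A;C)$ for the ancestors of $A\setminus C$ in the graph with the nodes $C$ deleted.

## 2. Motivation

We review the existing criteria in §2.1, and show in §2.2 what they miss.

### 2.1 Preliminaries on Rank Constraints

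A linear model on a DAG $\mathcal G$ with nodes $X=(X_1,\dots,X_m)$ is given by $X=\Lambda X+E$. The matrix $\Lambda$ is supported on the edges, and the noise terms $E$ are independent. A pair of node sets $(C,D)$ *t-separates* $(A,B)$ if $\operatorname{an}(A;C)\cap\operatorname{an}(B;D)=\varnothing$.

**Proposition 1** (Sullivant et al., 2010, Thm. 2.8). *In a linear Gaussian model with covariance $\Sigma$,*
$$\operatorname{rank}\Sigma_{A,B}\le\min\{|C|+|D|:(C,D)\text{ t-separates }(A,B)\},$$
*with equality for almost all parameters.*

A linear selection mechanism $\mathcal S$ (Dai et al., 2025) has $k$ responses $Y_i=\beta_i^\top X+\epsilon_i$. The vector $\beta_i$ is supported on a nonempty set $V_i\subseteq X$, and the $\epsilon_i$ are independent noise terms with arbitrary laws. A sample is kept when every $Y_i$ lies in its admissible set $\mathcal Y_i$. The augmented DAG $\mathcal G^{(\mathcal S)}$ has a further node $Y_i$ with parents $V_i$ for each $i$. Let $\Sigma^{(\mathcal S)}$ be the covariance of $X$ after selection.

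Theorem 1 of Dai et al. asserts that, for Gaussian $E$, the generic rank of $\Sigma^{(\mathcal S)}_{A,B}$ is
$$\tau(A,B)=\min\{|C|+|D|:(C,D)\text{ t-separates }(A\cup Y,B\cup Y)\text{ in }\mathcal G^{(\mathcal S)}\}-k .$$

### 2.2 Ranks under Two Selections: an Example

**Example 1.1** (Tetrad with two thresholds). Let $X_i=L+E_i$ for $i=1,\dots,4$, where $L,E_1,\dots,E_4$ are independent standard Gaussians. Keep a sample when $Y_1=X_1$ and $Y_2=X_3$ are both positive. Let $A=\{X_1,X_2\}$ and $B=\{X_3,X_4\}$. The pair $(\{L,Y_2\},\{Y_1\})$ t-separates $(A\cup Y,B\cup Y)$, so $\tau(A,B)\le 1$.

After selection, the $X_i$ are still independent given $L$. The conditional mean of $X_2$ and of $X_4$ is $L$. That of $X_1$ and of $X_3$ is $g(L)=L+\Phi'(L)/\Phi(L)$, where $\Phi$ is the standard normal distribution function. Hence, with all moments taken after selection,
$$\det\Sigma^{(\mathcal S)}_{A,B}=\operatorname{Var}(g(L))\operatorname{Var}(L)-\operatorname{Cov}(g(L),L)^2 .$$
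The function $g$ is positive and nonconstant, so it is not affine. Since $L$ has a positive density, the Cauchy–Schwarz inequality is strict and the rank is $2$. By continuity, the rank is $2$ on an open set of parameters. ∎

Genericity therefore cannot rescue the formula. The gap is in Step 2 of its proof. There the selected covariance is written as the conditional covariance given $Y$ plus a correction, and the correction is claimed not to increase ranks. In this example it does.

## 3. Exact Rank Constraints

We define the model in §3.1, state the criterion in §3.2, and compare it with t-separation in §3.3.

### 3.1 Gaussian and Free Mechanisms

Let $\mathcal V=X\cup Y$. We attach a vector $r_v\in\mathbb R^m$ and a function $f_v\ge0$ to each node $v\in\mathcal V$.

- For $v\in X$, $r_v^\top$ is row $v$ of $I-\Lambda$, and $f_v$ is the density of $E_v$.
- For $v=Y_i$, $r_v=\beta_i$, and $f_v(t)=\mathbb P(t+\epsilon_i\in\mathcal Y_i)$ is the selection weight. If $\mathcal Y_i$ is finite and $\epsilon_i$ has a density, the weight is instead $\sum_{y\in\mathcal Y_i}p_{\epsilon_i}(y-t)$.

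The selected data then have density
$$p(x)\ \propto\ \prod_{v\in\mathcal V}f_v(r_v^\top x).\tag{1}$$
We allow any noise densities of finite variance and any bounded measurable weights, provided the product has positive integral.

**Definition 1** (Gaussian and free nodes). Fix a set $N\subseteq\mathcal V$ of *free* nodes, whose factors $f_v$ are not restricted further. Every other node is *Gaussian*: $f_v(t)\propto\exp(-\kappa_v(t-\mu_v)^2/2)$, with $\kappa_v>0$ and $\mu_v$ fixed. The *parameters* are $\theta=(\Lambda,\beta,(\kappa_v)_{v\notin N})$.

The setting of Dai et al. is $N\subseteq Y$. A response is a Gaussian node under stabilizing selection, where $\epsilon_i$ is Gaussian and $\mathcal Y_i$ is one point. Truncation, probit and logistic selection all require free nodes.

### 3.2 Graphical Criterion

**Definition 2** (Blocks). The *clusters* $K_1,K_2,\dots$ are the connected components of the subgraph of $\mathcal G^{(\mathcal S)}$ induced on $\operatorname{an}(Y)$. Put $N_j=N\cap K_j$. The *blocks* are the nonempty sets $N_j$, together with the singletons of all remaining nodes.

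**Definition 3** (Block separation). A pair $(C,D)$ of subsets of $\mathcal V$ *block-separates* $(A,B)$ if no block meets both $\operatorname{an}(A;C)$ and $\operatorname{an}(B;D)$ in $\mathcal G^{(\mathcal S)}$. For $A,B\subseteq X$, define
$$\rho(A,B)=\min\{|C|+|D|:(C,D)\text{ block-separates }(A\cup Y,B\cup Y)\}-k .$$

**Theorem 1** (Graphical criterion for exact rank constraints). *Fix $\mathcal G^{(\mathcal S)}$, $N$, and sets $A,B\subseteq X$, which may overlap.*

**(a) Validity.** *For all parameters and all free factors, $\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}\le\rho(A,B)$.*

**(b) Equality for generic parameters.** *Let $N\subseteq Y$. For each $Y_i\in N$, fix the law of $\epsilon_i$, and let $\mathcal Y_i$ be a half-line, a bounded interval, or a finite disjoint union of these, with the finite endpoints as additional parameters. Assume one of the following:*

1. *the sets $V_i$ with $Y_i\in N$ have distinct representatives (the $\epsilon_i$ are then arbitrary, and may be zero);*
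2. *every $\epsilon_i$ with $Y_i\in N$ is nondegenerate Gaussian or logistic.*

*Then $\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}=\rho(A,B)$ for almost every choice of $\theta$ and the endpoints.*

**(c) Equality for generic mechanisms.** *Let $N$ be arbitrary. For almost every $\theta$ there are factors $(f_v^*)_{v\in N}$ with the following property. For any factors $(f_v)_{v\in N}$, the mixtures $(1-t)f_v+tf_v^*$ give $\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}=\rho(A,B)$ for all but finitely many $t\in[0,1]$.*

The criterion can also be read as ordinary t-separation in a larger graph. Form $\mathcal G^+$ from $\mathcal G^{(\mathcal S)}$ by adding, for each nonempty $N_j$, a set of $|\mathcal V|+1$ new roots, each a parent of every node of $N_j$. Then $\rho+k$ is the minimum size of a pair that t-separates $(A\cup Y,B\cup Y)$ in $\mathcal G^+$ (Lemma 1). So $\rho$ can be computed by one maximum flow. The same graph describes all polynomial constraints.

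**Theorem 2** (All polynomial constraints). *A polynomial vanishes on $\Sigma^{(\mathcal S)}$ for all parameters and free factors if and only if it vanishes on $\operatorname{Cov}(X\mid Y)$ for all linear Gaussian models on $\mathcal G^+$.*

Linearity of the selection is not essential.

**Corollary 1** (Nonlinear selection). *Suppose some selections have weights that are arbitrary bounded nonnegative functions of $V_i$. Represent each of these by $|V_i|$ free responses with parent set $V_i$, and compute $\rho$ in the resulting graph. Then the largest rank of $\Sigma^{(\mathcal S)}_{A,B}$ over the model is $\rho(A,B)$.*

### 3.3 Comparison with t-Separation: Examples

**Corollary 2** (Distance from t-separation). *For all $A,B\subseteq X$,*
$$\tau(A,B)\ \le\ \rho(A,B)\ \le\ \tau(A,B)+\sum_j\big\lfloor |N_j|/2\big\rfloor .$$

Thus $\rho=\tau$ when no cluster has two free nodes. For Gaussian noise, this covers a single selection, any number of stabilizing selections, and selections with disjoint ancestor sets. The upper bound is also sharp.

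**Example 1.2** (A gap of $k/2$). Let $L$ have children $A=\{X_0,\dots,X_n\}$ and $B=\{X_0',\dots,X_n'\}$. For $1\le i\le n$, add threshold selections $X_i\to Y_i$ and $X_i'\to Y_i'$. The $k=2n$ responses form one block. As in Example 1.1, $\tau\le1$.

Consider the following $3n+1$ pairs of sets, with $1\le i\le n$:
$$(\{X_0,L\},\{L,X_0'\}),\quad(\{X_i\},\{X_i,Y_i\}),\quad(\{Y_i',X_i'\},\{X_i'\}),\quad(\{Y_i\},\{Y_i'\}).$$
For each pair, a block-separating $(C,D)$ must have $C$ meet the first set or $D$ meet the second. The first sets are disjoint, and so are the second sets. Hence $\rho\ge n+1$, and Corollary 2 gives $\rho=n+1$ and $\tau=1$. By Theorem 1(b), a matrix predicted to have rank one has full rank for almost all parameters. ∎

**Example 2** (Inverse Tetrad with non-Gaussian noise). Let independent $X_1,\dots,X_4$ be the parents of one response $Y$, and let $N=\{X_1,X_2,Y\}$. The pair $(\{Y\},\{Y\})$ shows that the rank between $\{X_1,X_2\}$ and $\{X_3,X_4\}$ is at most $1$, whatever the laws of $X_1$ and $X_2$.

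Between $\{X_1,X_3\}$ and $\{X_2,X_4\}$, the pairs $(\{X_1\},\{X_2\})$, $(\{X_3\},\{X_3,Y\})$ and $(\{Y,X_4\},\{X_4\})$ give $\rho=2$. Under selection, then, covariance ranks carry information about where the non-Gaussian noise is. ∎

## 4. One-factor Model under Selection Bias

Let latent variables $L$ follow a linear model, with selection acting only on $L$. Each latent variable has at least two measurements, which have no other parents and no children (Silva et al., 2003; Dai et al., 2025).

For distinct $a,b\in L$ and $C\subseteq L\setminus\{a,b\}$, take one measurement of each variable in $\{a\}\cup C$ and a different measurement of each variable in $\{b\}\cup C$. The *rank test separates $a$ and $b$ given $C$* if the cross-covariance of these two groups has rank $|C|$.

Dai et al. (2025, Prop. 3) use this as a CI test within FCI. The target is the maximal ancestral graph (MAG) $\mathcal M$ that $\mathcal G^{(\mathcal S)}$ induces on $L$. The next result says what the test actually recovers.

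**Proposition 2** (The graph recovered by rank tests). *Assume that the ranks among $L$ equal $\rho$, as they do generically by Theorem 1. Then the rank test separates $a$ and $b$ given $C$ if and only if $C\cup Y$ d-separates them in $\mathcal G^+$. The MAG that $\mathcal G^+$ induces on $L$ is obtained from $\mathcal M$ by adding undirected edges until each set*
$$F_j=(N_j\cup\operatorname{pa}(N_j))\setminus Y$$
*is complete, where parents are taken in $\mathcal G^{(\mathcal S)}$.*

So the ancestral relations that FCI infers from these tests remain valid, but the skeleton can gain edges among the ancestors of selection.

**Example 3** (A missed independence). Take $L_1\to L_2\to L_3$, with one threshold on $L_1$ and another on $L_3$. By (1), $L_1$ and $L_3$ remain independent given $L_2$. However, $F_1=\{L_1,L_3\}$, so for almost all parameters the rank test does not separate them. Proposition 3 of Dai et al. therefore needs the same correction as their theorem. ∎

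## 5. Conclusion and Limitations

Block separation determines the generic covariance ranks of linear models under selection, with Gaussian or non-Gaussian noise.

Some genericity in the mechanisms is unavoidable, even among non-Gaussian ones. Take independent $X_1,\dots,X_6$ and a free response $Y_i$ with parents $X_i,X_{i+1}$ for each $i\le5$. Counting as in Example 1.2 gives $\rho=3$ between the first three and the last three variables. If $Y_3$ has weight $(1+\cos t)/2$, then (1) is a sum of three products of functions of the two halves, so the rank is at most $2$.

We have not classified such exceptional mechanisms. In particular, for non-Gaussian structural noise we prove equality only in the sense of part (c). The same applies to hard truncation without distinct representatives. Our results concern population covariances of laws with a density, and we do not address finite-sample testing or rank equivalence classes.

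## Appendix A. Proofs of Main Results

Let $R$ be the $|\mathcal V|\times m$ matrix with rows $r_v^\top$. Let $\mathcal B$ be the space of symmetric $\mathcal V\times\mathcal V$ matrices that are block diagonal for the blocks of Definition 2.

Step 1 identifies $\rho$ as the generic rank in the family $(R^\top\Theta R)^{-1}$, $\Theta\in\mathcal B$. Step 2 shows that every selected covariance lies in this family. Steps 3 and 4 show that truncated Gaussians satisfy no further polynomial constraint. Step 5 deduces the generic statements, and Step 6 proves the remaining results.

### Step 1: The algebraic meaning of $\rho$

**Lemma 1.**

1. *The minimum size of a pair that t-separates $(A\cup Y,B\cup Y)$ in $\mathcal G^+$ is $\rho(A,B)+k$.*
2. *The matrices $\operatorname{Cov}(X\mid Y)$ of Gaussian models on $\mathcal G^+$ are exactly the matrices $(R^\top\Theta R)^{-1}$ with $\Theta\in\mathcal B$ positive definite.*
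3. *If $\Theta\in\mathcal B$ and $R^\top\Theta R$ is invertible, then $\operatorname{rank}\big((R^\top\Theta R)^{-1}\big)_{A,B}\le\rho(A,B)$. Equality holds for some $(\Lambda,\beta,\Theta)$.*

*Proof.* (1) A block-separating pair t-separates in $\mathcal G^+$, because a new root can be a common ancestor only if its block meets both ancestor sets. Conversely, a minimum t-separating pair $(C,D)$ in $\mathcal G^+$ has size at most $|\mathcal V|$. So each nonempty $N_j$ has a new parent outside $C\cup D$, and $N_j$ cannot meet both ancestor sets. Thus $(C\cap\mathcal V,D\cap\mathcal V)$ block-separates.

(2) Marginalizing the new roots gives a linear model on $\mathcal G^{(\mathcal S)}$ with a positive definite noise covariance $\Omega\in\mathcal B$. Every such $\Omega$ arises: subtract a small multiple of the identity from each block $N_j$, and take a square root of the remainder as the loadings of its roots.

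The noise vector has entries $r_v^\top X$ for $v\in X$, and $Y_i-\beta_i^\top X$ for the responses. So the precision of $X$ given $Y$ is $R^\top\Pi\Omega^{-1}\Pi R$, where $\Pi=\operatorname{diag}(I_m,-I_k)$. The matrix $\Pi\Omega^{-1}\Pi$ ranges over the positive definite elements of $\mathcal B$.

(3) By the Schur complement, as in Step 1 of Dai et al.,
$$\operatorname{rank}\operatorname{Cov}(X\mid Y)_{A,B}=\operatorname{rank}\Sigma_{A\cup Y,B\cup Y}-k .$$
Proposition 1 for $\mathcal G^+$ now gives both claims for positive definite $\Theta$. The minors of order $\rho+1$ are rational in $\Theta$ and vanish on an open subset of $\mathcal B$. They therefore vanish wherever they are defined. ∎

### Step 2: The upper bound

The integration by parts below gives a form of the Pearson–Aitken–Lawley selection formula. For its version for precision matrices, see Lin and Lindsey (2019).

**Lemma 2.** *For every density (1), there is $\Theta\in\mathcal B$ with $(\Sigma^{(\mathcal S)})^{-1}=R^\top\Theta R$.*

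*Proof.* The law has a density and finite second moments, so its covariance is positive definite.

Put $X^j=X\cap K_j$. For $v\in K_j$, the vector $r_v$ is supported on $X^j$. Keep the coordinates in the clusters, and replace each remaining $x_v$ by $r_v^\top x$. This change of variables is unit triangular, and it factorizes (1). So after selection, the vectors $X^j$ and the terms $E_v$ with $v\notin\operatorname{an}(Y)$ are mutually independent. Padding with zeros, we get
$$(\Sigma^{(\mathcal S)})^{-1}=\sum_j\operatorname{Cov}(X^j)^{-1}+\sum_{v\notin\operatorname{an}(Y)}\frac{r_vr_v^\top}{\operatorname{Var}(E_v)} .\tag{2}$$

Fix $j$ and work in the coordinates $X^j$. Their density has the form
$$\exp\!\big(-\tfrac12x^\top Qx+h^\top x\big)\,g(R_{N_j}x),\qquad Q=\sum_{v\in K_j\setminus N}\kappa_vr_vr_v^\top .$$
Let $u\ne0$ satisfy $R_{N_j}u=0$. The vectors $r_v$ with $v\in X^j$ span the space, so $u^\top Qu>0$. On each line parallel to $u$, the factor $g$ is constant and the rest is Gaussian. Integrating by parts along these lines gives
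$$\mathbb E\big[(X^j-\mathbb EX^j)\,u^\top(QX^j-h)\big]=u ,$$
that is, $\operatorname{Cov}(X^j)Qu=u$.

The symmetric matrix $\operatorname{Cov}(X^j)^{-1}-Q$ thus vanishes on $\ker R_{N_j}$. It therefore equals $R_{N_j}^\top\Theta_jR_{N_j}$ for some symmetric $\Theta_j$. Substituting into (2) proves the lemma. ∎

Lemmas 1 and 2 prove **Theorem 1(a)**.

### Step 3: Truncated Gaussian covariances satisfy no polynomial identity

We first need a fact about iterated integrals. It is an instance of the independence principle of Deneufchâtel et al. (2011), and we prove it directly. For words $\omega$ whose letters are positive reals, define
$$I_\varnothing=1,\qquad I_{a\omega}(s)=\int_0^se^{-at^2}I_\omega(t)\,dt .$$

**Lemma 3.** *The functions $e^{\nu s^2}I_\omega(s)$, over all $\nu\in\mathbb R$ and all words $\omega$, are linearly independent over the rational functions $\mathbb R(s)$.*

*Proof.* Suppose $\sum g_{\nu,\omega}(s)e^{\nu s^2}I_\omega=0$ is a nontrivial finite relation. Choose it so that the maximal word length $n$ is smallest, and then so that it has the fewest terms of length $n$. After multiplying by an exponential and a rational function, we may assume $g_{0,\omega_0}=1$ for some $\omega_0$ of length $n$.

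In the derivative of the relation, the coefficient of $e^{\nu s^2}I_\omega$ is
$$g_{\nu,\omega}'+2\nu s\,g_{\nu,\omega}+\sum_b g_{\nu+b,\,b\omega}.\tag{3}$$
The derivative has no longer words and has fewer terms of length $n$. By minimality, all coefficients (3) vanish. For words of length $n$ this says $g'+2\nu sg=0$, so $g_{\nu,\omega}=0$ whenever $\nu\ne0$.

If $n=0$, the relation now reads $1=0$. Otherwise write $\omega_0=a\omega_1$. At $(\nu,\omega)=(-a,\omega_1)$, expression (3) gives
$$g'-2as\,g+1=0 .$$
This has no rational solution. A complex pole of $g$ would give $g'$ a pole of higher order, and a polynomial solution is excluded by comparing degrees. ∎

Let $\mathcal I$ be the real span of the $I_\omega$. It contains the constants and is closed under $F\mapsto\int_0^se^{-at^2}F(t)\,dt$. The product rule and induction on total word length show that it is a ring.

Define linear maps $\delta_a$ on $\mathcal I$ by $\delta_aI_{a\omega}=I_\omega$, and $\delta_aI_\omega=0$ if $\omega$ does not begin with $a$. Then $F'=\sum_ae^{-as^2}\delta_aF$. Comparing coefficients in $(FG)'=F'G+FG'$ by Lemma 3 shows that each $\delta_a$ obeys the Leibniz rule.

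Let $\mathcal R$ be the ring generated by $\mathcal I$, $s$ and all $e^{\nu s^2}$. By Lemma 3, each $\delta_a$ extends to a derivation of $\mathcal R$ that treats $s$ and the exponentials as constants.

**Lemma 4.** *Let $T\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$, with $\Gamma$ positive definite. Suppose the graph with edges $\{ij:\Gamma_{ij}\ne0\}$ is connected. Then no nonzero polynomial on symmetric $d\times d$ matrices vanishes at $\operatorname{Cov}(T\mid T\ge c)$ for all $c\in\mathbb R^d$.*

*Proof.* **Reduction to face integrals.** For $S\subseteq\{1,\dots,d\}$, let $p_S$ be the density of $T_S$, with $p_\varnothing=1$. Put
$$\Psi_S(c)=\mathbb P(T_j\ge c_j\text{ for all }j\notin S\mid T_S=c_S),\qquad Z_S(c)=p_S(c_S)\Psi_S(c),$$
and $z_S=Z_S/Z_\varnothing$. These functions are positive, and $\partial_jZ_S=-Z_{S\cup j}$ for $j\notin S$.

The moment generating function of the truncated law at $\eta$ is $e^{\eta^\top\Gamma\eta/2}Z_\varnothing(c-\Gamma\eta)/Z_\varnothing(c)$ (Tallis, 1961). Hence
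$$\operatorname{Cov}(T\mid T\ge c)=\Gamma+\Gamma H\Gamma,\qquad H=\nabla^2\log Z_\varnothing .$$
The function $\Psi_i$ is constant in the direction of column $i$ of $\Gamma$, so $\sum_j\Gamma_{ij}\partial_jZ_i=-c_iZ_i$. It follows that
$$H_{ij}=z_{ij}-z_iz_j\quad(i\ne j),\qquad H_{ii}=\frac{c_iz_i-\sum_{j\ne i}\Gamma_{ij}z_{ij}}{\Gamma_{ii}}-z_i^2 .$$
As a polynomial map of formal variables $(c_i,z_i,z_{ij})$, this is onto the symmetric matrices: set all $z_i=1$ and solve.

So if the lemma fails, there is a nonzero polynomial $P_0$, homogeneous in the variables $Z_S$, such that
$$P_0\big(c,(Z_S(c))_{|S|\le2}\big)=0\quad\text{for all }c .$$

**Restriction to a line.** For $j\notin S$, define the linear and quadratic forms
$$\ell_{S,j}(c)=\frac{c_j-\mathbb E[T_j\mid T_S=c_S]}{\operatorname{Var}(T_j\mid T_S)^{1/2}},\qquad q_S(c)=\tfrac12c_S^\top(\Gamma_{S,S})^{-1}c_S .$$
The forms $q_S$, with $S$ a vertex or an edge of the graph, are linearly independent. Indeed, for an edge $ij$, the monomial $c_ic_j$ occurs in $q_{ij}$ and in none of the others.

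Avoiding countably many proper algebraic sets, choose $u\in\mathbb R^d$ such that:

- $P_0(su,\cdot)$ is a nonzero polynomial;
- the numbers $a_{S,j}=\ell_{S,j}(u)^2/2$ are positive, and two of them agree only if their forms agree up to sign;
- the numbers $q_S(u)$, with $S$ a vertex or an edge, are linearly independent over $\mathbb Q$.

Put $\psi_S(s)=\Psi_S(su)$. The residuals $\ell_{S,j}(T)$ are standard Gaussians independent of $T_S$, so
$$\psi_S(s)=\mathbb P\big(\ell_{S,j}(T)\ge s\,\ell_{S,j}(u)\text{ for all }j\notin S\big).$$
Differentiating gives
$$\psi_S'(s)=-\frac1{\sqrt{2\pi}}\sum_{j\notin S}\ell_{S,j}(u)\,e^{-a_{S,j}s^2}\,\psi_{S\cup j}(s).$$
Since $\psi_{\{1,\dots,d\}}=1$, downward induction shows that $\psi_S\in\mathcal I$ and
$$\delta_a\psi_S=-\frac1{\sqrt{2\pi}}\sum_{j\notin S:\ a_{S,j}=a}\ell_{S,j}(u)\,\psi_{S\cup j}.\tag{4}$$
Also, $Z_S(su)$ is a positive constant times $e^{-q_S(u)s^2}\psi_S(s)$, so it lies in $\mathcal R$.

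Among the nonzero polynomials $P(s,(Z_S)_{|S|\le2})$ that are homogeneous in the $Z_S$ and vanish along this line, choose one of least degree in the $Z_S$.

**Nonadjacent pairs do not occur in $P$.** Let $i\neq j$ be nonadjacent. Let $i=v_0,v_1,\dots,v_n=j$ be a shortest path, with vertex set $U$. Put $S_0=\{i,j\}$, and for $1\le t\le n-1$ put
$$S_t=S_{t-1}\cup\{v_t\},\qquad \ell_t=\ell_{S_{t-1},v_t},\qquad a_t=a_{S_{t-1},v_t}.$$

The matrix $\Gamma_{U,U}$ is tridiagonal, with nonzero entries next to the diagonal. Up to sign, each of its cofactors is a product of such entries and of principal minors. So its inverse has no zero entry. The coefficients of $\ell_{n-1}$ are proportional to a row of this inverse. Hence $\ell_{n-1}$ involves every coordinate in $U$.

Apply $\delta=\delta_{a_{n-1}}\circ\cdots\circ\delta_{a_1}$ to a product of functions $\psi_S$ with $|S|\le2$. The Leibniz rule distributes the $n-1$ derivations among the factors. Consider the factor $\psi_S$ that receives $\delta_{a_{n-1}}$, and say it receives $p\le n-1$ derivations in all.

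By (4), a nonzero term comes from a chain $S=S_0'\subset\dots\subset S_p'$ that adds one index at a time, and whose last step has form $\pm\ell_{n-1}$. This forces $U\subseteq S_p'$, so
$$n+1\le|S|+p\le 2+(n-1).$$
Therefore this factor receives all the derivations, and $S_{n-1}'=U=S_{n-1}$.

Step $t$ of the chain has form $\pm\ell_t$. So the span of $T_{S_{t-1}'}$ is the orthogonal complement, in $L^2$, of $\ell_t(T)$ within the span of $T_{S_t'}$. The same holds for the sets $S_t$. Descending from $t=n-1$ gives $S_t'=S_t$ for all $t$, and in particular $S=\{i,j\}$.

Exactly one chain therefore contributes. Applying $\delta$ to the relation $P=0$ gives, along the line,
$$0=\gamma\;e^{-q_{ij}(u)s^2}\,\psi_U(s)\,\frac{\partial P}{\partial Z_{ij}},$$
for a constant $\gamma\ne0$. So $\partial P/\partial Z_{ij}$ vanishes along the line. By minimality of the degree, it is the zero polynomial.

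**Conclusion.** The polynomial $P$ now involves only $s$, $Z_\varnothing$, and the $Z_S$ with $S$ a vertex or an edge. By homogeneity and the choice of $u$, distinct monomials in the $Z_S$ carry distinct exponentials $e^{\nu s^2}$. By Lemma 3, each term vanishes separately. Every $\psi_S$ is positive, so all coefficients of $P$ are zero, a contradiction. ∎

### Step 4: A truncated Gaussian that attains the bound

Give each $v\in X\cap N$ centered Gaussian noise with an auxiliary precision $\kappa_v$, and give each $v\in Y\cap N$ the weight $1$. Then (1) is a Gaussian law $\mathbb P_0$ with precision
$$Q_0=\sum_{v\notin Y\cap N}\kappa_vr_vr_v^\top .$$

**Lemma 5.** *Let $F$ be a polynomial such that $F((R^\top\Theta R)^{-1})$ is not identically zero in $(\Lambda,\beta,\Theta)$, $\Theta\in\mathcal B$. For almost every $(\Lambda,\beta,\kappa)$, there are $J\subseteq N$ and $c\in\mathbb R^J$ such that $F$ is nonzero at the covariance of $\mathbb P_0$ conditioned on $R_JX\ge c$.*

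*Proof.* **Each $N_j$ is connected by correlations.** The covariance $g_{vw}=r_v^\top Q_0^{-1}r_w$ is a rational function of $(\Lambda,\beta,\kappa)$. Write $v\sim w$ if it is not identically zero.

Let $v\in X$ be an ancestor of $y\in Y$. Set $\kappa_{y'}=0$ for all $y'\in Y\setminus N$, which leaves $Q_0$ invertible. Then $g_{vy}$ is $1/\kappa_v$ times the total effect of $v$ on $y$, and this effect is a nonzero polynomial. So $v\sim y$. The two ends of any edge in $K_j$ are ancestors of a common response in $K_j$. Hence $K_j$ is connected under $\sim$.

For $z\notin N$ we have $\partial g_{vw}/\partial\kappa_z=-g_{vz}g_{zw}$, so $v\sim z\sim w$ implies $v\sim w$. We can therefore delete the nodes outside $N$, one at a time, from any walk between two nodes of $N_j$. So $N_j$ is connected under $\sim$.

**Choice of parameters.** Let $\Delta(Q)=\det(Q)^{\deg F}F(Q^{-1})$, a polynomial in $Q$. Consider the affine space
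$$\mathcal A=\Big\{Q_0+\sum_jR_{N_j}^\top M_jR_{N_j}:\ M_j\text{ symmetric}\Big\}.$$
It consists of the matrices $R^\top\Theta R$ with $\Theta\in\mathcal B$ and $\Theta_{vv}=\kappa_v$ for all $v\notin\bigcup_jN_j$. So for almost every $(\Lambda,\beta,\kappa)$, the polynomial $\Delta$ is not identically zero on $\mathcal A$, all $r_v$ are nonzero, and $g_{vw}\ne0$ whenever $v\sim w$. Fix such parameters.

**Choice of $J$.** Let $J_j\subseteq N_j$ be maximal among the subsets that are connected under $\sim$ and have linearly independent vectors $r_v$. These vectors span all $r_v$ with $v\in N_j$. Otherwise, by connectivity, some $r_v$ outside the span has $g_{vw}\ne0$ for some $r_w$ inside it. By linearity we may take $w\in J_j$, and then $v$ could be added to $J_j$. Put $J=\bigcup_jJ_j$.

**Choice of $c$.** Under $\mathbb P_0$, the vectors $T^j=R_{J_j}X$ are independent, by the factorization in Lemma 2. Each has a positive definite covariance $\Gamma_j$ with a connected graph. Let $W_j=\operatorname{Cov}(T^j\mid T^j\ge c_{J_j})$.

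Complete $(T^j)_j$ to a linear coordinate system using a Gaussian vector independent of it. In these coordinates, conditioning on $R_JX\ge c$ changes the covariance only by replacing each $\Gamma_j$ with $W_j$. So the conditioned precision is
$$Q_0+\sum_jR_{J_j}^\top\big(W_j^{-1}-\Gamma_j^{-1}\big)R_{J_j}.$$
If the $W_j^{-1}$ were arbitrary symmetric matrices, this would range over all of $\mathcal A$, by the spanning property. Hence its value under $\Delta$ is a nonzero rational function of $(W_j)_j$.

Apply Lemma 4 to the numerator, one block at a time; a nonzero mean of $T^j$ only shifts the thresholds. This gives $c$ at which $\Delta$, and hence $F$, is nonzero. ∎

**Proof of Theorem 2.** By Lemma 1(2), $F$ vanishes on the conditional Gaussian model exactly when $F((R^\top\Theta R)^{-1})$ is identically zero. In that case $F$ vanishes on every selected covariance, by Lemma 2.

Otherwise, Lemma 5 gives a law on whose covariance $F$ is nonzero. This law has the form (1). Its free noise densities are Gaussian or truncated Gaussian, and its free weights are constants or indicators of half-lines. ∎

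### Step 5: Generic equality

If $\rho=0$, part (a) already gives equality. Otherwise, by Lemma 1(3), Lemma 5 applies to some $\rho\times\rho$ minor $F$ of the $(A,B)$ submatrix. By part (a), it suffices to show $F(\Sigma^{(\mathcal S)})\ne0$.

**Proof of Theorem 1(c).** By Fubini's theorem, for almost every $\theta$ there are auxiliary precisions for which Lemma 5 holds. Let $f_v^*$ be the factors of the resulting law.

With the mixed factors, the unnormalized moments of (1) of order at most two are polynomials in $t$. The total mass is positive on $[0,1]$. So $F(\Sigma^{(\mathcal S)})$ is a rational function of $t$ that is nonzero at $t=1$. It has finitely many zeros. ∎

**Proof of Theorem 1(b).** Replacing $Y_i$ by $-Y_i$ if necessary, assume that each $\mathcal Y_i$ with $Y_i\in N$ has a component with a finite left endpoint. Fix $\theta$ for which Lemma 5 holds. In case 1, also require that the $\beta_i$ with $Y_i\in N$ be linearly independent. Because of the distinct representatives, this holds almost everywhere.

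Let $\theta_s$ be $\theta$ with these $\beta_i$ multiplied by $s>0$. This does not change $\mathbb P_0$. Let $e$ be the vector of ordered endpoints, which ranges over a convex open set. Write $G(s,e)$ for the value of $F(\Sigma^{(\mathcal S)})$ at $(\theta_s,e)$.

*The function $G$ is not identically zero.* Let $s\to\infty$. For $Y_i\in J$, put the chosen left endpoint at $sc_i$, and put all other endpoints at distance at least $s^2$ from zero, preserving their order. For $Y_i\in N\setminus J$, make the chosen component contain $[-s^2,s^2]$.

For almost every $x$, the weight $\mathbb P(s\beta_i^\top x+\epsilon_i\in\mathcal Y_i)$ tends to $\mathbf 1\{\beta_i^\top x\ge c_i\}$ in the first situation, and to $1$ in the second. By dominated convergence, the covariance tends to that of Lemma 5, where $F\ne0$.

*The function $G$ is real analytic.* It suffices to check this for the unnormalized moments of order at most two.

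In case 1, the vector $\xi=(s\beta_i^\top X)_{Y_i\in N}$ is a nondegenerate Gaussian under $\mathbb P_0$. Expand each indicator of $\mathcal Y_i$ into indicators of half-lines and a constant. Each moment becomes a signed sum of integrals
$$\int h(s,\xi)\prod_{i\in U}\mathbb P(\xi_i+\epsilon_i>e_i)\,d\xi .$$
Here $U$ indexes a subset of $N$, and $e_i$ is an endpoint of $\mathcal Y_i$. The function $h$ is $s^{-|N|}$ times a polynomial in $\xi/s$ times a fixed Gaussian density at $\xi/s$. Translating $\xi_i$ by $e_i$ for $i\in U$ moves all dependence on $(s,e)$ into $h$. The integrand is then holomorphic in $(s,e)$ near each real point, with a locally uniform Gaussian bound. So the integral is analytic.

In case 2, substitute $x=x'/s$. Now $s$ appears only in the Gaussian density, the monomial and the Jacobian. Each weight is a constant plus a signed sum of values of the distribution function of $\epsilon_i$ at points $e_i-\beta_i^\top x'$. Gaussian and logistic distribution functions extend to bounded holomorphic functions on a strip around $\mathbb R$. So the same domination argument applies.

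*Conclusion.* A nonzero real analytic function on a connected open set has a null zero set. Thus $F\neq0$ at $(\theta_s,e)$ for almost every $(\theta,s,e)$. By Fubini's theorem, there is one $s$ for which this holds for almost every $(\theta,e)$. The map $\theta\mapsto\theta_s$ is linear and invertible, so it preserves null sets. ∎

### Step 6: The remaining results

**Proof of Corollary 1.** Give the $|V_i|$ responses coefficient vectors that form a basis of $\mathbb R^{V_i}$. These responses lie in one block $N_j$, and any function of $V_i$ is a function of $R_{N_j}x$. The proof of Lemma 2 uses only that the product of the free factors in $K_j$ is such a function. So the upper bound holds.

A product of linear selection weights on $V_i$ is a particular nonlinear weight. So the bound is attained, by Theorem 1(c). ∎

**Proof of Corollary 2.** Block separation implies t-separation, so $\tau\le\rho$.

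For the other inequality, take a minimum t-separating pair $(C,D)$. The sets $P=\operatorname{an}(A\cup Y;C)$ and $P'=\operatorname{an}(B\cup Y;D)$ are disjoint. For each $j$, add $N_j\cap P$ to $C$ or add $N_j\cap P'$ to $D$, whichever is smaller. This costs at most $\lfloor|N_j|/2\rfloor$. The ancestor sets can only shrink, so the new pair block-separates. ∎

**Proof of Proposition 2.** The measurements lie outside $\operatorname{an}(Y)$. By the factorization in Lemma 2, their noise terms remain independent of each other and of $L$. The tested matrix is therefore $\Sigma^{(\mathcal S)}_{\{a\}\cup C,\{b\}\cup C}$, multiplied on both sides by invertible diagonal matrices of loadings.

By Lemma 1, its rank is $|C|$ exactly when $a$ and $b$ are independent given $C\cup Y$ in the generic Gaussian model on $\mathcal G^+$. This is equivalent to d-separation (Sullivant et al., 2010, Prop. 2.2 and Thm. 2.11).

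For the MAG we use Theorem 4.2 of Richardson and Spirtes (2002). Here it says that no $C$ separates $a$ and $b$ exactly when they are joined by an *inducing path*. On such a path, every interior node is a new root or a collider, and every collider is an ancestor of $\{a,b\}\cup Y$. The inducing paths without new roots give exactly the adjacencies of $\mathcal M$.

Suppose an inducing path contains a new root of $N_j$, and follow it from that root in either direction. The next node lies in $N_j$, and is an endpoint or a collider. After a collider comes one of its parents. That parent is either another new root of $N_j$, or a node of $\operatorname{pa}(N_j)$ that is not a collider and so is an endpoint. Hence $a,b\in F_j$.

Conversely, let $a,b\in F_j$. Put $v=a$ if $a\in N_j$, and otherwise let $v\in N_j$ be a child of $a$. Choose $w$ for $b$ in the same way. If $v\ne w$, joining them through a new root gives an inducing path, since $v,w\in\operatorname{an}(Y)$. If $v=w$, then $a$ and $b$ are adjacent, or $a\to v\leftarrow b$ is inducing.

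Finally, edge marks in a MAG depend only on ancestry among $L\cup Y$, which is the same in $\mathcal G^+$ and $\mathcal G^{(\mathcal S)}$. Each added edge joins two ancestors of $Y$, so it is undirected. ∎

## Appendix B. Related Work

**Rank constraints.** Sullivant et al. (2010) characterized generic ranks in Gaussian graphical models. They also treated correlated errors by introducing latent parents, a device we use in $\mathcal G^+$. Spirtes (2013) extended trek separation to partly nonlinear and cyclic models without selection. The linear selection model, its analysis through the augmented graph, and the treatment of pointwise Gaussian selection come from Dai et al. (2025). Their argument for that case is correct, and corresponds to $N=\varnothing$ here.

**Covariances under selection.** The effect of selection on a Gaussian covariance goes back to Pearson, Aitken (1934) and Lawley (1943). Meredith (1964) showed that factor loadings are invariant when selection does not act directly on the measurements. Muthén (1989) studied the distortion that occurs when it does. Lin and Lindsey (2019) proved that a non-Gaussian factor on some coordinates changes the precision matrix only on those coordinates, which is the principle behind Lemma 2. It is also well known that CI need not give zero partial correlation outside the Gaussian family; see Loh and Wainwright (2013). These works do not give a graphical characterization of the ranks that survive selection.

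**Truncated Gaussians.** Tallis (1961) computed their moments, and Koyama and Takemura (2012) derived a differential system for orthant probabilities and their face integrals. Lemma 4 combines such a system with the linear independence of iterated integrals. We are not aware of an earlier statement of this algebraic independence result.

**Recent tools for causal discovery.** Qiu et al. (2026) use the invariance of the score under truncation to learn additive noise models among observed variables. Li et al. (2026) use ranks of cross-Hessians of the log-density in nonlinear latent variable models. Dai et al. (2026) characterize distributional equivalence in linear non-Gaussian latent variable models. These results concern other features of the distribution, and do not determine covariance ranks after selection.
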